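# Monte Carlo maximization of likelihood: The critical sample size

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Geyer and Thompson repeatedly maximizes an importance sampling approximation of the likelihood over a ball centered at the current parameter. Existing analyses require this approximation to be accurate on the ball, which takes a number of simulations exponential in a Kullback–Leibler divergence. We ask how many simulations are needed for the algorithm to work, whether or not the approximation is accurate. The answer is the exponential of a Chernoff information, which in regular models is the fourth root of the previous number. We prove a finite-sample ascent bound, and show that the threshold is sharp for all identifiable finite-range Gibbs fields, phase transitions included. Above it, the maximum is reached in a bounded number of steps. Below it, the likelihood can decrease and the iterates can oscillate.

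**Keywords** Chernoff information, Gibbs distributions, importance sampling, maximum likelihood estimator, random energy model

## 1 Introduction

This paper is concerned with the number of simulations required by each step of the algorithm of Geyer and Thompson [10]. The setting is an exponential family

$$\pi_\theta(x)=\frac{1}{Z_\theta}e^{-\langle\theta,H(x)\rangle},\qquad x\in\Omega,\ \theta\in\mathbb R^d,$$

on a finite set $\Omega$ which is too large for $Z_\theta$ to be computed. To maximize the likelihood of an observation $x_0$, one draws $k$ samples at the current parameter $\psi$ and estimates the ratios $Z_\theta/Z_\psi$ by importance sampling. The next parameter maximizes the resulting approximate likelihood over $|\theta-\psi|\le a$.

There are two kinds of results on this procedure. In the first kind, the model is fixed and $k$ tends to infinity ([9], [14]). In the second kind, one looks for a relation between $k$ and $a$. Younes [18] proved that a step increases the likelihood when the approximate gradient is uniformly close to the true one on the ball. His estimate of the probability of this event requires $\log k\ge 2a|H|$ to leading order, where $|H|$ is the diameter of $H(\Omega)$. From these upper bounds he inferred that the cost of the algorithm with a fixed radius should be exponential in $|H|$.

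There is a limit to what any argument based on accuracy can give. Chatterjee and Diaconis [5] showed that, when the log-weights are concentrated, about $\exp\mathrm{KL}(\pi_\theta\|\pi_\psi)$ samples are necessary and sufficient to estimate $Z_\theta/Z_\psi$. Practical rules, such as the partial stepping of [12], are also designed to keep the update where the approximation can be trusted.

The algorithm, however, only uses the location of the maximizer. We therefore ask at which sample size it actually stops working. To our knowledge, this question has not been considered. The answer involves the Chernoff information [6]

$$\mathrm{Ch}(\pi_\psi,\pi_\theta)=-\min_{0\le s\le1}\log\sum_x\pi_\psi(x)^{1-s}\pi_\theta(x)^s .$$

To leading order, a step from $\psi$ is an ascent for all observations if and only if

$$\log k>\max_{|\theta-\psi|\le a}\mathrm{Ch}(\pi_\psi,\pi_\theta).$$

In a regular model whose Fisher information has largest eigenvalue $I$, this reads $\log k>Ia^2/8$, whereas accuracy requires $\log k>Ia^2/2$. Between these two values, the approximate likelihood is wrong by an exponentially large factor on part of the ball, and the algorithm still converges.

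The reason is as follows. Beyond its domain of validity, the approximate log-likelihood becomes affine along rays. This is the freezing phenomenon of Derrida's random energy model [7], which is well known for empirical exponential moments ([1], [16]). We show that a maximizer lying in the affine zone always predicts a gain of at least $\log k$, and that, above the threshold, this prediction exceeds the truth by at most the Chernoff information.

Section 3 contains this deterministic argument. Section 4 supplies the probabilistic estimates and the finite-sample ascent bound (theorem 2). In section 5 we prove our main result, theorem 4, which shows that the threshold is sharp for Gibbs fields, for ascent as well as for convergence. Section 6 deals with constant radii. It exhibits stable oscillations below the threshold and, for one-parameter models, proves the exponential cost predicted in [18], with its exact exponent.

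As in [18], the samples are independent in the main part of the paper. Section 7 extends the threshold to the Gibbs sampler, without any mixing assumption.

## 2 Algorithm

Assume that $\langle u,H\rangle$ is not constant for any $u\neq0$. Let $H_0=H(x_0)$ and $f(\theta)=-\langle\theta,H_0\rangle-\log Z_\theta$. Norms are Euclidean.

Fix $\psi\in\mathbb R^d$ and let $X_1,\dots,X_k$ be independent with law $\pi_\psi$. With $T_u(x)=\langle u,H_0-H(x)\rangle$, the loss of log-likelihood caused by a displacement $u$, and its Monte Carlo approximation, are

$$L(u)=f(\psi)-f(\psi+u)=\log E_\psi e^{T_u},\qquad \hat L(u)=\log\frac1k\sum_{j=1}^ke^{T_u(X_j)}. \tag{1}$$

Both functions are convex and $|H|$-Lipschitz. We have $\pi_{\psi+u}=e^{T_u-L(u)}\pi_\psi$ and $\langle u,L'(su)\rangle=E_{\psi+su}T_u$.

At time $n$, the algorithm takes $\psi=\theta_n$, draws a new sample, and sets

$$\theta_{n+1}=\theta_n+\hat u,\qquad \hat L(\hat u)=\min\{\hat L(u):|u|\le a_n\}, \tag{2}$$

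ties being broken arbitrarily.

The Kullback–Leibler divergence of $\pi_{\psi+u}$ from $\pi_\psi$, and their Chernoff information, are

$$K(u)=\langle u,L'(u)\rangle-L(u),\qquad C(u)=\max_{0\le s\le1}\,[sL(u)-L(su)].$$

For a radius $a$, we let

$$C_a=\max_{|u|\le a}C(u),\qquad J_a=\max_{|u|\le a}\langle u,L'(u)-L'(0)\rangle .$$

These quantities depend on $\psi$, but not on $x_0$. By convexity,

$$sL(u)-L(su)\le s(1-s)\langle u,L'(u)-L'(0)\rangle,$$

so that $0<C_a\le J_a/4\le a|H|/4$. For a quadratic $L$, one would have $J_a=8C_a$.

Error terms will be expressed through a number $\omega\ge1$ such that

$$\pi_\theta\big(|\langle u,H-E_\theta H\rangle|\le\omega\big)\ge e^{-\omega}\quad\text{for } \theta=\psi+su,\ |u|\le a,\ 0\le s\le1. \tag{3}$$

If $V$ bounds the variances of $\langle u,H\rangle$ under these laws, Chebyshev's inequality shows that $\omega=\max(1,2\sqrt V)$ is suitable. In a regular model, $\omega$ is thus of order $\sqrt{C_a}$.

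## 3 Deterministic bounds

For $\kappa>0$, define

$$L_\kappa(u)=\inf_{0<s\le1}\frac{L(su)+\kappa}{s}-\kappa . \tag{4}$$

Clearly $L_\kappa\le L$. We shall see in section 4 that $\hat L$ is close to $L_\kappa$ with $\kappa\approx\log k$. The first lemma says that, along a ray, $L_\kappa$ follows $L$ until $K$ reaches $\kappa$, and follows the tangent afterwards.

**Lemma 1** *Let $s$ be the largest number in $]0,1]$ such that $K(su)\le\kappa$, and let $m=\langle u,L'(su)\rangle$. The infimum in (4) is attained at $s$, and*

$$L_\kappa(u)=m-K(su)=L(su)+(1-s)m .$$

*Proof:* The derivative of $t\mapsto(L(tu)+\kappa)/t$ is $(K(tu)-\kappa)/t^2$. The function $t\mapsto K(tu)$ vanishes at $0$ and is nondecreasing, which gives the first assertion. The formulas follow from $K(su)=sm-L(su)$, since either $s=1$ or $K(su)=\kappa$. $\square$

Let $g=-\min_{|u|\le a}L(u)$. This is the gain that a step would achieve if the likelihood were known exactly.

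**Lemma 2** *Assume that $\kappa\ge C_a$, and let $\eta\ge0$. If $|u|\le a$ and $L_\kappa(u)\le-g+\eta$, then*

$$-L(u)\ge\min(g,\ \kappa-C_a)-3\eta J_a/C_a .$$

*Proof:* Take $s$ and $m$ as in lemma 1. If $s=1$, then $L(u)=L_\kappa(u)$ and the result is clear. Assume that $s<1$, and let $E=L(u)-L_\kappa(u)\ge0$. Since $L_\kappa(u)=m-\kappa$, we have both

$$L(u)=m+E-\kappa\qquad\text{and}\qquad L(u)\le-g+\eta+E. \tag{5}$$

We need three estimates. First, because $\kappa\ge C_a$,

$$E=\kappa+\frac{sL(u)-L(su)-\kappa}{s}\le\kappa+\frac{C_a-\kappa}{s}\le C_a .$$

Second, convexity gives $L(u)\le L(su)+(1-s)\langle u,L'(u)\rangle$ and $m\ge\langle u,L'(0)\rangle$, so that $E\le(1-s)J_a$. Third, $L(su)\ge-g$, so that $(1-s)m=L_\kappa(u)-L(su)\le\eta$.

If $m+E\le C_a$, then (5) yields $L(u)\le C_a-\kappa$. Otherwise $m>0$, and the last two estimates give $mE\le\eta J_a$. One of $m$ and $E$ exceeds $C_a/2$, so the other one is at most $\epsilon=2\eta J_a/C_a$. If $m\le\epsilon$, then $L(u)\le C_a-\kappa+\epsilon$. If $E\le\epsilon$, then $L(u)\le-g+\eta+\epsilon$. Since $J_a\ge C_a$, the result holds in all cases. $\square$

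Notice that the error $E$ may be as large as $C_a$. The lemma does not require it to be small.

## 4 Stochastic bounds

Fix $\psi$, $a$, $k$ and a risk $\sigma\in\,]0,1[$. Let $\omega$ satisfy (3), and set

$$D=16\Big[(d+1)\log(2k+1)+\log\frac8\sigma\Big],\qquad \kappa^-=\log\frac kD-2\omega,\qquad\kappa^+=\log\frac{2k}\sigma .$$

**Theorem 1** *Assume that $\kappa^->0$. With probability at least $1-\sigma/2$,*

$$\hat L(u)\ge L_{\kappa^-}(u)-3\omega-\log2\quad\text{for all } |u|\le a. \tag{6}$$

*For each fixed $u$, with probability at least $1-\sigma/2$,*

$$\hat L(u)\le L_{\kappa^+}(u)+\log(2/\sigma). \tag{7}$$

Together with lemma 2, this gives the ascent bound.

**Theorem 2** *Assume that $\kappa^-\ge C_a$. For any observation, with probability at least $1-\sigma$, a step of radius $a$ satisfies*

$$f(\psi+\hat u)-f(\psi)\ge\min(g,\ \kappa^--C_a)-\frac{3J_a}{C_a}\Big(3\omega+\log\frac4\sigma\Big).$$

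The proofs use the following inequality.

### 4.1 Relative deviations

**Theorem 3 (Vapnik and Chervonenkis; see [2])** *Let $\hat\pi$ be the empirical law of $k$ independent samples of $\pi$, and let $\mathcal A$ be a class of sets of VC dimension at most $v$. For all $\epsilon>0$,*

$$P\Big(\exists A\in\mathcal A:\ \pi(A)-\hat\pi(A)>\epsilon\sqrt{\pi(A)}\Big)\le4(2k+1)^{v}e^{-k\epsilon^2/4}.$$

### 4.2 Proof of theorems 1 and 2

Apply theorem 3 to the inverse images by $H$ of closed half-spaces, with $v=d+1$ and $\epsilon^2=D/(4k)$. With probability at least $1-\sigma/2$, each such set $A$ with $\pi_\psi(A)\ge D/k$ satisfies $\hat\pi(A)\ge\pi_\psi(A)/2$. Assume that this event occurs.

Let $0<|u|\le a$, take $s$ and $m$ as in lemma 1 with $\kappa=\kappa^-$, and let $A=\{T_u\ge m-\omega\}$. On the set $\{|T_u-m|\le\omega\}$, we have

$$\pi_\psi=e^{L(su)-sT_u}\pi_{\psi+su}\ge e^{-K(su)-\omega}\pi_{\psi+su}.$$

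Since $m=E_{\psi+su}T_u$, condition (3) yields $\pi_\psi(A)\ge e^{-K(su)-2\omega}\ge D/k$. Therefore

$$e^{\hat L(u)}\ge e^{m-\omega}\hat\pi(A)\ge\tfrac12e^{m-K(su)-3\omega},$$

which is (6) by lemma 1. The case $u=0$ is trivial.

For (7), let $s$ attain the infimum in (4) with $\kappa=\kappa^+$. Since $s\le1$, Markov's inequality gives, with probability at least $1-\sigma/2$,

$$\Big(\sum_je^{T_u(X_j)}\Big)^s\le\sum_je^{sT_u(X_j)}\le e^{L(su)+\kappa^+}.$$

Taking logarithms proves (7), and thus theorem 1.

Now apply (7) at a minimizer $u^*$ of $L$ on the ball. With probability at least $1-\sigma$,

$$L_{\kappa^-}(\hat u)-3\omega-\log2\le\hat L(\hat u)\le\hat L(u^*)\le-g+\log(2/\sigma).$$

Lemma 2, with $\eta=3\omega+\log(4/\sigma)$, gives theorem 2. $\square$

## 5 The threshold for Gibbs fields

Let $\Lambda=(\mathbb Z/\ell\mathbb Z)^\nu$, $N=\ell^\nu$ and $\Omega=S^\Lambda$, with $S$ finite. Let $H$ be the sum of the $N$ translates of a fixed $\mathbb R^d$-valued function $\phi$ of finitely many coordinates. As $\ell\to\infty$, the functions $N^{-1}\log Z_\theta$ converge uniformly on compact sets to the pressure $p(\theta)$, which is convex and Lipschitz (see [8]).

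We assume that $p$ is strictly convex, which amounts to the identifiability of the model [11]. We do not assume that it is differentiable. The limits of the Chernoff quantities, per site, are

$$c(\psi,\psi')=\max_{0\le s\le1}\big[(1-s)p(\psi)+sp(\psi')-p((1-s)\psi+s\psi')\big],\qquad c_a(\psi)=\max_{|\psi'-\psi|\le a}c(\psi,\psi').$$

The function $c_a(\cdot)$ is positive and continuous. By convexity of $p$, the second maximum is attained at some $\psi'$ with $|\psi'-\psi|=a$. We let $c_a^*=\sup_\psi c_a(\psi)<\infty$.

Say that $h\in\mathbb R^d$ is *admissible* if $p(\theta)+\langle\theta,h\rangle$ has a minimizer $\theta^*$. We then set

$$\Delta(\theta)=p(\theta)-p(\theta^*)+\langle\theta-\theta^*,h\rangle .$$

This function is strictly convex, vanishes only at $\theta^*$, and grows at least linearly at infinity. An *admissible observation* is a sequence of configurations $x_0$, indexed by $\ell$, such that $H(x_0)/N$ tends to an admissible $h$. In this case, the maximum likelihood estimator $\theta_N^*$ exists for large $N$ and tends to $\theta^*$, and $(\max f-f)/N$ tends to $\Delta$ uniformly on compact sets.

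In the next statement, $\theta_0$, $n$ and the radii do not depend on $N$.

**Theorem 4** *Assume that $N^{-1}\log k\to\alpha>0$, and let $a>0$.*

*(i) Assume that $\alpha>c_a^*$. For every admissible observation, every $\theta_0$ and every $a'\in\,]0,a]$, there exist $r<1$ and $n_0$ with the following property. For all radii $a_n\in[a',a]$ and every $n$, with probability tending to 1,*

$$\Delta(\theta_{n+1})\le r\Delta(\theta_n)+o(1) \tag{8}$$

*and, if $n\ge n_0$,*

$$\max f-f(\theta_{n+1})\le6e^{-\alpha N/4}. \tag{9}$$

*It is in fact enough that $\alpha>c_a(\psi)$ for all $\psi$ such that $\Delta(\psi)\le\Delta(\theta_0)$.*

*(ii) Assume that $\alpha<c_a(\psi)$. There exist an admissible observation and $\beta>0$ such that, with probability tending to 1, the step of radius $a$ from $\psi$ decreases $f$ by at least $\beta N$.*

*(iii) Assume that $\alpha<c_a^*$. There exist an admissible observation, $\theta_0$, $a'>0$ and radii $a_n\in[a',a]$ such that, for every $n$, $\theta_n$ converges in probability to a point at which $\Delta>\alpha$.*

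### 5.1 Three lemmas

We first check that $\omega$ is negligible. At a first order transition the variance of $H$ may be of order $N^2$, so Chebyshev's inequality is not enough.

**Lemma 3** *Condition (3) holds with $\omega=O(\ell^{\nu-1}+\log N)$, uniformly for bounded $\psi$ and $a$.*

*Proof:* Let $\theta$ and $u$ be bounded, let $T=\langle u,H-E_\theta H\rangle$, and let $b\ge1$ be a large constant. Since $T$ is centered and $|T|\le bN$, each of the events $\{T\ge-1\}$ and $\{T\le1\}$ has probability at least $(1+bN)^{-1}$.

Order the sites lexicographically. For $(x,y)\in\Omega^2$, let $(w_j,w_j')$ be the pair obtained by exchanging $x$ and $y$ on the first $j$ sites, so that $w_0=x$ and $w_N=y$. For each $j$, this is a bijection of $\Omega^2$. Only $O(\ell^{\nu-1})$ translates of the support of $\phi$ meet both the first $j$ sites and the remaining ones. Hence

$$\pi_\theta(x)\pi_\theta(y)\le e^{b\ell^{\nu-1}}\pi_\theta(w_j)\pi_\theta(w_j'). \tag{10}$$

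Moreover, $|T(w_{j+1})-T(w_j)|\le b$. If $T(x)\ge-1$ and $T(y)\le1$, there is therefore an index $j$ such that $|T(w_j)|\le b$. Summing (10) over these pairs gives

$$(1+bN)^{-2}\le(N+1)\,e^{b\ell^{\nu-1}}\,\pi_\theta(|T|\le b). \qquad\square$$

The next lemma identifies the step when it ends in the affine zone. Its direction is the $\epsilon$-steepest descent direction of Bertsekas and Mitter [4], with $\epsilon=\alpha$.

**Lemma 4** *Fix an admissible observation and a point $\psi$ such that $\Delta(\psi)>\alpha$. The function*

$$\xi\mapsto\frac{\Delta(\psi)-\alpha-\Delta(\xi)}{|\xi-\psi|} \tag{11}$$

*has a positive maximum $\rho$, attained at a single point $\xi(\psi)$. This point minimizes $\Delta(\xi)+\rho|\xi-\psi|$, depends continuously on $\psi$, and tends to $\theta^*$ when $\Delta(\psi)$ tends to $\alpha$. If $\theta_n\to\psi$ in probability and $a_n\ge|\xi(\psi)-\psi|$, then, in probability,*

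$$\theta_{n+1}\to\psi+a_n\frac{\xi(\psi)-\psi}{|\xi(\psi)-\psi|}. \tag{12}$$

*Proof:* The function (11) is positive exactly on $\{\Delta<\Delta(\psi)-\alpha\}$. This set is nonempty and bounded, its closure does not contain $\psi$, and it shrinks to $\theta^*$ when $\Delta(\psi)\to\alpha$. So the maximum exists, and

$$\Delta(\xi)+\rho|\xi-\psi|\ge\Delta(\psi)-\alpha\quad\text{for all }\xi, \tag{13}$$

with equality exactly at the maximizers. The left-hand side is strictly convex, which gives uniqueness. Continuity follows by compactness.

Let

$$M(u)=\inf_{0<s\le1}\frac{\Delta(\psi+su)-\Delta(\psi)+\alpha}{s}.$$

Apply theorem 1 conditionally on $\theta_n$, with $\sigma=1/N$. By lemma 3, $\kappa^\pm/N\to\alpha$. On the ball $|u|\le a_n$, the functions $L/N$ are uniformly Lipschitz and converge uniformly, in probability, to $\Delta(\psi+u)-\Delta(\psi)$. Since $\alpha>0$, the infima defining $M$ and $L_{\kappa^\pm}$ may be restricted to $s\ge s_0$, for a fixed $s_0>0$. Thus $M$ is continuous and $L_{\kappa^\pm}/N\to M-\alpha$ uniformly.

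Using (6) at $\hat u$, and (7) at a minimizer of $M$ on the ball, we obtain $M(\hat u)\to\min M$ in probability. By (13), $M(u)\ge-\rho a_n$, with equality if and only if $|u|=a_n$ and $\xi(\psi)\in[\psi,\psi+u]$. The minimizer is therefore unique, and (12) follows. $\square$

The last lemma constructs the unfavorable observations.

**Lemma 5** *Every admissible $h$ is the limit of $H(x_0)/N$ for some sequence of configurations. If $0<\gamma\le c(\psi,\psi')$, there is an admissible $h$ such that $\theta^*\in\,]\psi,\psi'[$ and $\Delta(\psi')\ge\Delta(\psi)=\gamma$. The inequality is strict when $\gamma<c(\psi,\psi')$.*

*Proof:* Let $h$ be admissible. On a torus of large side $m$, the function $m^{-\nu}\log Z_\theta+\langle\theta,h\rangle$ has a minimum, so $h$ is a convex combination of the values $H(x)/m^\nu$. Fill the torus of side $\ell$ with blocks of side $m$ carrying these configurations, in the corresponding proportions. This gives $\limsup_\ell|H(x_0)/N-h|=O(1/m)$, and a diagonal argument proves the first assertion.

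Let $u=\psi'-\psi$, $q(s)=p(\psi+su)-p(\psi)$ and $q^*(t)=\max_{0\le s\le1}[ts-q(s)]$. The function $q^*$ is continuous, vanishes for very negative $t$, and equals $c(\psi,\psi')$ at $t=q(1)$. Choose $t\le q(1)$ such that $q^*(t)=\gamma$. If $\gamma<c(\psi,\psi')$, then $t<q(1)$.

Since $ts-q(s)\le0$ at $s=0$ and $s=1$, the maximum is attained at some $s\in\,]0,1[$, where $t$ is a subgradient of $q$. By the Hahn–Banach theorem, $p$ has a subgradient $-h$ at $\psi+su$ such that $-\langle u,h\rangle=t$. For this $h$, we have $\theta^*=\psi+su$, $\Delta(\psi)=q^*(t)$ and $\Delta(\psi')-\Delta(\psi)=q(1)-t$. $\square$

### 5.2 Proof of theorem 4

*Proof of (i).* By compactness, there is $\beta>0$ such that $\alpha\ge c_a(\psi)+\beta$ on $\Theta=\{\Delta\le\Delta(\theta_0)+\beta\}$. For $\psi\in\Theta$, we have $J_{a_n}=O(N)$, and $C_{a_n}/N$ is bounded away from $0$ since $a_n\ge a'$. By lemma 3, the error term of theorem 2, with $\sigma=1/N$, is uniformly $o(N)$.

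Moving from $\psi$ toward $\theta^*$ and using convexity, we get

$$g/N\ge\min(1,\ a'/\mathrm{diam}\,\Theta)\,\Delta(\psi)-o(1).$$

We also have $(\kappa^--C_{a_n})/N\ge\beta-o(1)$. Since $\Delta$ is bounded on $\Theta$, theorem 2 gives (8), for some $r\in\,]0,1[$, as long as $\theta_n\in\Theta$. By induction, $\theta_n\in\Theta$ and $\Delta(\theta_n)\le r^n\Delta(\theta_0)+o(1)$.

Choose $\delta>0$ such that $2\delta\le a'$ and $4\delta|H|\le\alpha N/4$ for all $N$. There is $n_0$ such that, for $n\ge n_0$, $|\theta_n-\theta_N^*|\le\delta$ with probability tending to 1. Condition on such a value $\psi=\theta_n$, and let $\epsilon=e^{-\alpha N/4}$.

For $|u|\le2\delta$, the variable $e^{T_u-L(u)}$ has mean 1 and lies in $[0,e^{2\delta|H|}]$. By Hoeffding's inequality,

$$P\big(|\hat L(u)-L(u)|>\epsilon\big)\le2\exp\big(-k\epsilon^2e^{-4\delta|H|}/2\big)\le2\exp\big(-e^{\alpha N/4+o(N)}\big).$$

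A net of mesh $\epsilon/|H|$ in this ball has $e^{O(N)}$ points. Hence $|\hat L-L|\le3\epsilon$ on the whole ball, with probability tending to 1.

Let $u^*=\theta_N^*-\psi$. On the sphere $|u|=2\delta$, the difference $L(u)-L(u^*)$ is at least a positive multiple of $N$, so that $\hat L(u)>\hat L(u^*)$. The convexity of $\hat L$ forces $|\hat u|\le2\delta$. Thus $L(\hat u)\le L(u^*)+6\epsilon$, which is (9).

*Proof of (ii).* Take a unit vector $e$ such that $\psi'=\psi+ae$ satisfies $c(\psi,\psi')>\alpha$. Lemma 5, with $\gamma=\alpha$, provides $h_0$, with associated function $\Delta_0$ and minimizer $\xi\in\,]\psi,\psi'[$, such that $\Delta_0(\psi')>\Delta_0(\psi)=\alpha$.

Let $h=h_0-\rho e$. For small $\rho>0$, this vector is admissible, since $\Delta_0$ grows at least linearly. Its function $\Delta$ satisfies

$$\Delta(\theta)-\Delta(\psi)+\alpha=\Delta_0(\theta)-\rho\langle e,\theta-\psi\rangle\ge-\rho|\theta-\psi|,$$

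with equality at $\theta=\xi$. Thus $\Delta(\psi)>\alpha$ and $\xi(\psi)=\xi$. By lemma 4, the new parameter tends to $\psi'$. Finally, $\Delta(\psi')-\Delta(\psi)=\Delta_0(\psi')-\alpha-\rho a$, which is positive for small $\rho$.

*Proof of (iii).* Take $\psi$ and $\psi'$ at distance $a$ such that $c(\psi,\psi')>\alpha$, and apply lemma 5 with $\gamma=c(\psi,\psi')$. The convex body $U=\{\Delta\le\alpha\}$ contains $\theta^*$ in its interior, and contains neither $\psi$ nor $\psi'$. Let $a'$ be the distance from $\theta^*$ to $\partial U$.

For $z\in\partial U$, let $\iota(z)$ be the other end of the chord of $U$ through $z$ and $\theta^*$. The map $\iota$ is a continuous involution. The set

$$W=\{z\in\partial U:|\iota(z)-z|<a\}$$

is therefore open in $\partial U$ and invariant under $\iota$. It is nonempty, since it contains the ends of the chord carried by $[\psi,\psi']$.

Call a point $\theta\notin U$ *good* if $\xi(\theta)$ is interior to $U$, and if the ray from $\theta$ through $\xi(\theta)$ leaves $U$ at a point $z\in W$ with $a'<|z-\theta|<a$. When $\theta$ tends to $z_0\in W$ from outside $U$, lemma 4 shows that $\xi(\theta)\to\theta^*$. The exit point then tends to $\iota(z_0)\in W$, and $2a'\le|\iota(z_0)-z_0|<a$. So all points outside $U$ which are close enough to a given point of $W$ are good.

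Start from a good point, and take a radius slightly larger than its distance to the exit point $z$. The limit (12) lies outside $U$ and is as close to $z$ as we wish, so it is good again. By induction, we obtain radii in $[a',a]$ for which every $\theta_n$ converges in probability to a point outside $U$. $\square$

## 6 Constant radii: oscillations and cost

The radii in theorem 4 (iii) are specially chosen. We now turn to strategies with a constant radius, which are the ones compared in [18].

We begin with small radii, for which $k$ may be polynomial in $N$. Here the observation need not be unfavorable, and the failure occurs on an open set of starting points.

**Proposition 1** *Fix an admissible observation. Assume that $N^{-1}\mathrm{Cov}_{\theta}(H)$ tends to a positive definite matrix $A$ whenever $N\to\infty$ and $\theta\to\theta^*$, and let $\lambda$ be the largest eigenvalue of $A$. Run (2) with a radius $a$ depending only on $N$, such that*

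$$a\to0,\qquad Na^2\to\infty,\qquad\frac{\log k}{Na^2}\to\alpha>0 .$$

*Let $z_n=(\theta_n-\theta_N^*)/a$, with $z_0$ fixed.*

*(i) If $\alpha>\lambda/8$, then, for every $z_0$ and every large enough $n$, $z_n\to0$ in probability.*

*(ii) If $\alpha<\lambda/8$, there is a nonempty open set of $z_0$ for which each $z_n$ has a deterministic limit $\bar z_n$ in probability. The sequence $(\bar z_n)$ stays away from $0$ and converges to a cycle of period two.*

*Proof:* We use $z$ as the parameter, so that the radius is 1, and normalize by $Na^2$ instead of $N$. By Taylor's formula, $(\max f-f)/(Na^2)$ tends to $\Delta(z)=\langle z,Az\rangle/2$ uniformly on compact sets. Chebyshev's inequality gives $\omega=O(\sqrt{Na^2})$. The proof of lemma 4 uses only this convergence and the negligibility of $\omega$, so the lemma applies, with $\sigma=1/(Na^2)$. We also have $C_a/(Na^2)\to\lambda/8$ and $J_a/C_a\to8$.

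For (i), the limit of the normalized gain $g$ is $\Delta(z)$ if $|z|\le1$. Otherwise it is at least $\Delta(z)/|z|$, which is bounded away from $0$. By theorem 2, each step either decreases $\Delta$ by a fixed amount or brings it to $o(1)$. Once it is $o(1)$, it remains so.

For (ii), let $\Delta(z)>\alpha$, and write $z=\xi(z)+te$ with $|e|=1$ and $t>0$. The minimizing property of $\xi(z)$ and the equality in (13) give

$$A\xi(z)=\rho e,\qquad t^2\langle e,Ae\rangle=2\alpha .$$

Thus $z=(t+\rho A^{-1})e$. If $t\le1$, the limit (12) is $z'=z-e$. The component of $z$ associated with an eigenvalue $\mu$ of $A$ is then multiplied by

$$1-\frac1{t+\rho/\mu}. \tag{14}$$

Write $z=x+y$, where $x$ is the projection on the eigenspace of $\lambda$, and let $\Sigma=\{|x|=1/2,\ y=0\}$. On $\Sigma$, we have $\Delta=\lambda/8>\alpha$, $t=\sqrt{2\alpha/\lambda}<1/2$ and $t+\rho/\lambda=1/2$. The factors (14) with $\mu<\lambda$ therefore belong to $]-1,1[$. By continuity, there is a neighborhood of $\Sigma$ on which $\Delta>\alpha$, $t\le1$ and $|y'|\le r|y|$, for some $r<1$.

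In this neighborhood, the component $y-y'$ of $e$ has norm at most $2|y|$. Its other component is a positive multiple of $x$, with norm between $1-4|y|^2$ and $1$. After shrinking the neighborhood, it follows that $x'$ is a negative multiple of $x$ and that

$$\big||x'|-(1-|x|)\big|\le4|y|^2 .$$

Along an orbit, these errors add up to at most $4|y_0|^2/(1-r^2)$. An orbit which starts close enough to $\Sigma$ therefore stays in the neighborhood. Its even and odd terms converge to two points on opposite sides of $0$. $\square$

In this regime, $\max_{|u|\le a}K(u)\sim N\lambda a^2/2$. The largest usable radius is thus

$$a\sim\sqrt{\frac{8\log k}{N\lambda}},$$

which is twice the radius of the largest ball on which the approximation is accurate.

For one-parameter models, we can also determine the total cost. Allow step $n$ to use $k_n$ samples, where $k_n$ may depend on the past, and define the cost as in [18] by $\Gamma=\sum_nk_n$. By theorem 4 (i), a cost $O(e^{\alpha N})$ is enough for any $\alpha>c_a^*$. The next result shows that many cheap steps cannot do better.

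**Proposition 2** *Let $d=1$, fix $a>0$, and let $0<\alpha<c_a^*$. There exist an admissible observation and $\theta_0$, with $\Delta(\theta_0)>\alpha$ and $\Delta(\theta_0+a)>\alpha$, for which the following holds. For every strategy with constant radius $a$ and $\Gamma\le e^{\alpha N}$, with probability tending to 1, all the iterates belong to $\{\theta_0,\theta_0+a\}$.*

*Proof:* Take $\theta_0$ such that $\gamma=c(\theta_0,\theta_0+a)>\alpha$, and the observation given by lemma 5. For large $N$, we have $\theta_0<\theta_N^*<\theta_0+a$.

Let $\psi$ be either of the two points, and $u^*=\theta_N^*-\psi$. Call a draw $X$ from $\pi_\psi$ exceptional if $T_{u^*}(X)\ge0$. By Markov's inequality, this has probability at most $e^{L(u^*)}\le e^{-\gamma N+o(N)}$.

If a sample contains no exceptional draw, $\hat L$ is strictly decreasing in the direction of $u^*$, and the step leads exactly to the other point. The probability of ever leaving the pair is therefore at most $e^{(\alpha-\gamma)N+o(N)}$. $\square$

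The worst-case cost of the best strategy with radius $a$ thus has exponential rate exactly $c_a^*$. Consider for example the inverse temperature of the planar Ising model. By Onsager's formula [15], $p''(\theta)=-\frac8\pi\log|\theta\mp\theta_c|+O(1)$ near the critical points $\pm\theta_c$, and $p''$ is bounded elsewhere. Integrating twice gives $c_a^*=\pi^{-1}a^2\log(1/a)+O(a^2)$ as $a\to0$.

## 7 Extending the estimates

In practice, the samples come from a Markov chain. At the scale of theorem 4 this makes no difference, because the mixing time of the Gibbs sampler is at most exponential in the surface of the torus. This fact is classical (see [13]). We recall how it follows from (10) and the next inequality.

**Theorem 5 (Sinclair, [17])** *Let $Q$ be an irreducible transition matrix, reversible with respect to $\pi$. For each pair $x\ne y$, choose a path $\gamma_{xy}$ of allowed transitions from $x$ to $y$. The inverse of the spectral gap of $Q$ is at most*

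$$\max_{Q(w,w')>0}\ \frac1{\pi(w)Q(w,w')}\sum_{\gamma_{xy}\ni(w,w')}\pi(x)\pi(y)\,|\gamma_{xy}| .$$

**Theorem 6** *Assume that step $n$ runs $2k$ updates of the random-scan Gibbs sampler for $\pi_{\theta_n}$, from an arbitrary configuration, and uses the last $k$ states as its sample. Then theorem 4 holds without change.*

*Proof:* All estimates are uniform for bounded $\psi$. Use the paths $(w_0,\dots,w_N)$ of lemma 3, with repetitions removed. A given transition determines $j$ and $w_j$, and the pair $(x,y)$ is then determined by $w'_j$. Each allowed transition has probability at least a constant times $1/N$. By (10) and theorem 5, the inverse gap is $O(N^2e^{b\ell^{\nu-1}})$.

The matrix $Q$ is an average of orthogonal projections, so its spectrum is nonnegative. Since $\min\pi_\psi\ge e^{-O(N)}$, there is an integer $\tau=e^{o(N)}$ such that

$$|Q^t(x,y)/\pi_\psi(y)-1|\le e^{-N^2}\quad\text{for all } x,\ y\text{ and } t\ge\tau .$$

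Split the sample into $\tau$ subsamples, according to the index modulo $\tau$. Each of them has size $e^{\alpha N+o(N)}$, and its law is within $ke^{-N^2}$ in total variation of the law of an independent sample.

Keeping only the terms of one subsample in (1) gives (6), with $\kappa^-=\alpha N+o(N)$ and an error $o(N)$. The proof of (7) uses only the marginal laws of the $X_j$. These two estimates are all that is needed for (8) and lemma 4.

For (9), apply Hoeffding's inequality and the net argument to each subsample. The sum of the $\tau$ failure probabilities tends to 0. Since $e^{\hat L}$ is a weighted average of the $\tau$ estimates, we again obtain $|\hat L-L|\le3\epsilon$ on the small ball. $\square$

Our results have two limitations. First, some condition like (3) is needed. Take $\Omega=\{-1,0,1\}$, $H(x)=Nx$, $x_0=0$, $a=1$, $\psi=-2/5$ and $\log k\sim3N/5$, which exceeds $C_1\le N/2$. With probability tending to 1, the state $-1$ is not sampled, the step goes to $3/5$, and $f$ decreases by about $N/5$. Lemma 3 excludes this situation on a lattice, where two phases can be mixed at surface cost. It does not apply to mean-field models.

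Second, when $d\ge2$, theorem 4 (iii) and proposition 1 (ii) only show that no number of steps independent of $N$ is enough. We have not determined how long the oscillations survive the simulation noise, so the exact total cost is obtained for $d=1$ only.
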